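# A Short Proof of the Central Limit Theorem and Confidence-Interval Validity for Randomized Quasi-Monte Carlo under the Lindeberg Condition

Claude

*Autonomous unpublished manuscript*

A randomized quasi-Monte Carlo estimator averages independent replicates whose common distribution changes with the computing budget. Nakayama and Tuffin showed that it is asymptotically normal if the replicates have finite positive variance, their number tends to infinity, and a Lindeberg condition holds. They deduce this from Lindeberg's theorem. This paper gives a short, self-contained proof. It combines the known zero-bias coupling with an integration-by-parts identity for the squared $L^2$ distance between a distribution function and the normal one. The proof needs no characteristic functions, Taylor remainders, smoothing of indicators, or solution of Stein's equation. The same coupling shows that the usual confidence interval is asymptotically valid under the same hypotheses, with no fourth-moment condition.

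Additional Key Words and Phrases: randomized quasi-Monte Carlo, Lindeberg condition, zero-bias coupling, confidence intervals

## 1 INTRODUCTION

Many performance measures of stochastic models are integrals that must be computed numerically. Monte Carlo does this by sampling at random, and it comes with an error estimate. Quasi-Monte Carlo uses evenly spread deterministic points and is often more accurate, but its error is hard to assess [15]. Randomized quasi-Monte Carlo (RQMC) averages $r$ independent randomizations of an $m$-point rule, so that the spread of the replicates can be used to build a confidence interval (CI).

The standard CI relies on a central limit theorem (CLT). For fixed $r$ and growing $m$, a CLT holds for certain scrambled nets and smooth integrands [13], but it can fail for randomly shifted lattices [11]. Nakayama and Tuffin [14] therefore let $r\to\infty$. Their main theorem [14, Theorem 3.1] gives a CLT under a Lindeberg condition, and their other CLTs follow from it. They obtain an *asymptotically valid CI* (AVCI) under a fourth-moment condition [14, Theorem 4.2].

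That main theorem is a specialization of Lindeberg's theorem [12], where all of its difficulty lies. The proof cited in [14] uses characteristic functions and Lévy's continuity theorem [3, Theorem 27.2]. The simplest alternatives we know are of two kinds. One replaces the summands by normal variables one at a time [4, 12, 18]. The other, due to Goldstein [8], combines Stein's equation [17] with the zero-bias coupling of [9]. There are also longer proofs based on the Wasserstein metric [5] and, for a single i.i.d. sequence, on the heat equation [1].

The Fourier, replacement and zero-bias proofs all establish convergence for a class of test functions and then pass to distribution functions. We ask whether this detour is needed, and we show that a single test function suffices for each row of the array. If $F$ is the distribution function of the standardized estimator $W$ and $\Phi$ is the standard normal one, we choose $f$ with $f''=F-\Phi$. Integration by parts gives

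$$\int (F-\Phi)^2\le \mathbb E[Wf(W)-f'(W)],$$

and the Lindeberg condition sends the right side to zero because $f'$ is bounded and Lipschitz.

The closest earlier work is [8], from which we take the coupling and the reading of the Lindeberg condition as convergence in probability. Our contribution is the identity behind the displayed inequality (Lemma 2.2), which we have not seen elsewhere. We also prove that the Lindeberg condition alone gives an AVCI. This improves on [14, Theorem 4.2], although the underlying link between the CLT and sums of squares goes back to Raikov [16].

Section 2 sets up the problem and states two lemmas. Section 3 gives the CLT and compares its proof with earlier ones. Section 4 treats the CI, and Section 5 concludes. All proofs are in Appendix A, where the first three make up the complete proof of the main theorem.

## 2 NOTATION/FRAMEWORK

We wish to estimate $\mu=\int_{[0,1]^s}h(u)\,\mathrm du$ for an integrable function $h$. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\phi$. We write $\Rightarrow$ for convergence in distribution and $\mathcal I(\cdot)$ for an indicator. Integrals without limits are over $\mathbb R$.

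### 2.1 Randomized Quasi-Monte Carlo

For a budget $n$, take $r_n$ independent and identically distributed (i.i.d.) randomizations of an $m_n$-point set. Point $i$ of randomization $j$ is $U'_{i,j}$, which is uniform on $[0,1]^s$. Define

$$X_{n,j}=\frac1{m_n}\sum_{i=1}^{m_n}h(U'_{i,j}),\qquad \widehat\mu_n=\frac1{r_n}\sum_{j=1}^{r_n}X_{n,j}.$$

For each $n$, the $X_{n,j}$ are i.i.d. with mean $\mu$. Their distribution depends on $n$ only through $m_n$, and we denote their variance by $\sigma_{m_n}^2$.

### 2.2 Assumptions and Preliminary Results

**Assumption 1.** *$r_n\to\infty$ as $n\to\infty$.*

**Assumption 2.** *$0<\sigma_{m_n}^2<\infty$ for all large $n$.*

Assumption 1 is the only part of [14, Assumption 1.A] that we need. Assumption 2 is [14, Assumption 4], together with the finiteness that the Lindeberg condition presupposes. We consider only those $n$ for which $r_n\ge2$ and $0<\sigma^2_{m_n}<\infty$.

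The *Lindeberg condition* [14, eq. (19)] is

$$L_n(t)\equiv\frac{\mathbb E\big[(X_{n,1}-\mu)^2\,\mathcal I(|X_{n,1}-\mu|>t\sigma_{m_n}\sqrt{r_n})\big]}{\sigma_{m_n}^2}\to0\quad\text{as } n\to\infty,\ \text{for all }t>0. \tag{1}$$

Since $0\le L_n\le1$, condition (1) and bounded convergence give

$$\beta_n\equiv\int_0^1L_n(t)\,\mathrm dt\to0. \tag{2}$$

We now drop the index $n$ where convenient, and write $r=r_n$ and

$$Y_j=\frac{X_{n,j}-\mu}{\sigma_{m_n}\sqrt r},\qquad W=\sum_{j=1}^rY_j=\frac{\widehat\mu_n-\mu}{\sigma_{m_n}/\sqrt r},\qquad Q=\sum_{j=1}^rY_j^2 .$$

Because $\mathbb E[rY_1^2]=1$, the measure $ry^2\,\mathbb P(Y_1\in\mathrm dy)$ is a probability distribution. Let $\widetilde Y$ have this distribution and let $\theta$ be uniform on $[0,1]$, with $\widetilde Y,\theta,Y_1,\dots,Y_r$ independent. Then

$$L_n(t)=\mathbb P(|\widetilde Y|>t),\qquad \beta_n=\mathbb E[\min(|\widetilde Y|,1)]. \tag{3}$$

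So (1) says exactly that $\widetilde Y\Rightarrow0$. Changing one summand of $W$ and of $Q$ gives

$$W^*=W-Y_1+\theta\widetilde Y,\qquad Q^*=Q-Y_1^2+\widetilde Y^2 .$$

These are the standard zero-bias [9] and size-bias [10] couplings. Their defining property is known, and we include its short proof.

**Lemma 2.1.** *If $f$ has a bounded continuous derivative and $g$ is bounded and measurable on $[0,\infty)$, then*

$$\mathbb E[Wf(W)]=\mathbb E[f'(W^*)]\qquad\text{and}\qquad\mathbb E[Qg(Q)]=\mathbb E[g(Q^*)].$$

The next lemma is the new step. It does not require $W$ to be a sum.

**Lemma 2.2.** *Let $W$ be any random variable with mean 0, variance 1 and distribution function $F$. Put*

$$\Delta(x)=\tfrac12\big(\mathbb E|x-W|-\mathbb E|x-Z|\big),\qquad f(x)=\int_0^x\Delta(y)\,\mathrm dy .$$

*Then $|\Delta|\le1/2$, the function $\Delta$ is 1-Lipschitz, and*

$$\mathbb E[Wf(W)-f'(W)]=\int(F-\Phi)^2+\frac32\int\Delta^2. \tag{4}$$

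Testing an equation against its own unknown is the familiar energy method for differential equations. In normal approximation, Goldstein [7] and Tyurin [19] bound the $L^1$ distance between $F$ and $\Phi$ through zero biasing, using estimates for solutions of Stein's equation. Betsch and Ebner [2] use weighted $L^2$ distances involving the zero-bias transform as statistics for testing normality.

## 3 CONDITIONS FOR A CENTRAL LIMIT THEOREM

The following is [14, Theorem 3.1], supplemented by an explicit bound.

**Theorem 3.1.** *Under Assumption 2, the distribution function $F$ of $W$ satisfies*

$$\frac13\sup_x|F(x)-\Phi(x)|^3\le\int(F-\Phi)^2\le\beta_n+\frac1{\sqrt{r_n}}. \tag{5}$$

*Hence, if Assumption 1 and the Lindeberg condition (1) also hold, then*

$$\frac{\widehat\mu_n-\mu}{\sigma_{m_n}/\sqrt{r_n}}\Rightarrow Z\qquad\text{as }n\to\infty. \tag{6}$$

The Lyapounov version [14, Theorem 3.2] amounts to Markov's inequality for $\widetilde Y$.

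**Theorem 3.2.** *Under Assumptions 1 and 2, suppose that for some $d>0$,*

$$\frac{\mathbb E|X_{n,1}-\mu|^{2+d}}{r_n^{d/2}\sigma_{m_n}^{2+d}}\to0\qquad\text{as }n\to\infty. \tag{7}$$

*Then (1) and (6) hold.*

Nakayama and Tuffin also remark that (1) is necessary, which is a case of Feller's converse [6]. Lemma 2.1 gives this as well; see [8] for an earlier zero-bias proof.

**Proposition 3.3.** *Under Assumptions 1 and 2, the CLT (6) implies (1).*

### 3.1 Comparison with Earlier Proofs

Table 1 lists what each approach needs when it is written out in full.

| Approach | Calculation | Supporting results |
|---|---|---|
| Fourier [3] | Second-order expansion, remainder estimate, limit of a product | Fourier uniqueness, tightness and Helly selection, giving the continuity theorem |
| Replacement [4, 12, 18] | Telescoping sum, second-order expansions, remainder estimates for two arrays | Normality of sums of normals, smooth approximation of indicators |
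| Stein and zero bias [8] | Lemma 2.1 for a class of functions | Solution of Stein's equation, bounds on its derivatives, passage from smooth functions to distribution functions |
| This paper | Lemma 2.1 for one function | Integration by parts (Lemma 2.2), monotonicity of $F$ |

Table 1. Ingredients of complete proofs of the CLT (6).

The Fourier calculation is itself brief, but it rests on the continuity theorem. The replacement proof is elementary, but it needs an auxiliary normal array and two layers of approximation. The present proof consists of two exact identities followed by a Lipschitz bound. It has no truncation level or smoothing parameter. About the normal law it uses only the first two moments, $\phi'(x)=-x\phi(x)$, and $\phi\le1$. We do not claim a sharp rate: when third moments exist, the Berry–Esseen theorem gives a better uniform rate than (5).

The brevity does not come from having identical distributions. The remark at the end of Appendix A extends the proof to general triangular arrays with independent entries in each row.

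## 4 ASYMPTOTICALLY VALID CONFIDENCE INTERVAL

Fix $\gamma\in(0,1)$ and let $z_\gamma=\Phi^{-1}((1+\gamma)/2)$. The sample variance and the CI are

$$\widehat\sigma_n^2=\frac1{r_n-1}\sum_{j=1}^{r_n}(X_{n,j}-\widehat\mu_n)^2,\qquad I_{n,\gamma}=\big[\widehat\mu_n\pm z_\gamma\widehat\sigma_n/\sqrt{r_n}\big].$$

The second identity of Lemma 2.1 controls $\widehat\sigma_n^2$ without any need to compute its variance.

**Theorem 4.1.** *Under Assumptions 1 and 2 and the Lindeberg condition (1), as $n\to\infty$,*

$$\widehat\sigma_n^2/\sigma_{m_n}^2\Rightarrow1 \tag{8}$$

*and*

$$\mathbb P(\mu\in I_{n,\gamma})\to\gamma. \tag{9}$$

Together with Theorem 3.2, this contains [14, Theorem 4.2], which assumes (7) with $d=2$. The last step of the proof derives (9) from (6) and (8) alone, which is [14, Theorem 4.1]. By Proposition 3.3, under Assumptions 1 and 2 the CI is valid whenever the CLT (6) holds. This is the property described as desirable in [14, Section 4.2].

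### 4.1 Specific Sufficient Conditions

Let $V_{\rm HK}(h)$ be the Hardy–Krause variation of $h$, and let $D_m^*$ be the star discrepancy of the $m$ randomized points. The Koksma–Hlawka inequality [15, Theorem 2.11] states that $|X_{n,1}-\mu|\le V_{\rm HK}(h)D^*_{m_n}$ when $V_{\rm HK}(h)<\infty$. We use it only in part (b) below.

**Corollary 1.** *Under Assumptions 1 and 2, each of the following implies (6), (8) and (9).*

*(a) For some $d>0$, the ratio $\mathbb E|X_{n,1}-\mu|^{2+d}/\sigma_{m_n}^{2+d}$ is bounded for large $n$.*

*(b) $V_{\rm HK}(h)<\infty$; there is a constant $w$ with $D_m^*\le w(\ln m)^s/m$ for all $m>1$ and all realizations; $m_n>1$ for large $n$; and $r_n\big(m_n\sigma_{m_n}/(\ln m_n)^s\big)^2\to\infty$.*

*(c) $h\in\mathcal L^p$ for some $2<p\le\infty$, and $r_n^{1-2/p}\sigma_{m_n}^2\to\infty$.*

*(d) $h\in\mathcal L^2$, and $m_n$ is constant.*

These four cases cover the CLTs and AVCIs of [14, Corollaries 1–9]. They also allow more points per randomization. Suppose that $(m_n,r_n)=(\lfloor n^c\rfloor,\lfloor n^{1-c}\rfloor)$ with $0<c<1$, and that $\sigma_m=m^{-\alpha_*+o(1)}$ with $\alpha_*>1/2$.

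- Under the variation and discrepancy hypotheses of (b), an AVCI holds for $c<1/(2\alpha_*-1)$. The range in [14, Section 5.5] is $c<1/(4\alpha_*-3)$.
- For bounded $h$, part (c) gives an AVCI for $c<1/(2\alpha_*+1)$. The range in [14, Section 5.6] is $c<1/(4\alpha_*+1)$.

## 5 CONCLUSIONS

We have proved the Lindeberg CLT for RQMC by applying the zero-bias identity to a second antiderivative of $F-\Phi$. The variable $\widetilde Y$ that expresses the Lindeberg condition also controls the sample variance. With finite positive variance and $r_n\to\infty$, that one condition therefore yields both the CLT and a valid CI. Checking it for a given RQMC method still requires information about the error of a single randomization, such as the lower bounds on $\sigma_{m_n}$ in Corollary 1.

## A PROOFS

**Proof of Lemma 2.1.** Both $Y_1$ and $\widetilde Y$ are independent of $(\theta,Y_2,\dots,Y_r)$. So in the expectation of a bounded function of $(\theta,Y_1,\dots,Y_r)$, inserting the factor $rY_1^2$ has the same effect as replacing $Y_1$ by $\widetilde Y$. By symmetry,

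$$\mathbb E[Qg(Q)]=\mathbb E[rY_1^2g(Q)]=\mathbb E[g(Q^*)].$$

Let $T=W-Y_1$. Since $f$ grows at most linearly, the expectations below exist, and independence gives $\mathbb E[Y_1f(T)]=0$. By symmetry and the fundamental theorem of calculus,

$$\mathbb E[Wf(W)]=r\,\mathbb E\big[Y_1\{f(T+Y_1)-f(T)\}\big]=\mathbb E[rY_1^2f'(T+\theta Y_1)]=\mathbb E[f'(W^*)].\qquad\blacksquare$$

**Proof of Lemma 2.2.** Taking expectations in $|b-w|-|a-w|=\int_a^b(2\mathcal I(w\le x)-1)\,\mathrm dx$, with $w=W$ and $w=Z$, shows that $\Delta$ is 1-Lipschitz and that $\Delta'=F-\Phi$ almost everywhere. By Jensen's inequality, $\mathbb E|x-W|$ and $\mathbb E|x-Z|$ both lie between $|x|$ and $\sqrt{1+x^2}$. Therefore

$$|\Delta(x)|\le\frac1{2(1+|x|)},\qquad|f(x)|\le\tfrac12\ln(1+|x|). \tag{10}$$

Let $\psi(x)=xf(x)-f'(x)$. It is locally Lipschitz, with $\psi'=f+x\Delta-\Delta'$ and $|\psi'(x)|\le2+|x|$ almost everywhere. Since $\psi\phi=-(f\phi)'$, we have $\mathbb E[\psi(Z)]=0$. Hence

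$$\mathbb E[\psi(W)]=\mathbb E[\psi(W)-\psi(Z)]=\mathbb E\int\psi'(x)\big[\mathcal I(Z\le x)-\mathcal I(W\le x)\big]\mathrm dx=-\int\psi'\Delta'.$$

Fubini's theorem applies because $(2+|W|+|Z|)|W-Z|$ has finite mean. By the product rule, almost everywhere,

$$-\psi'\Delta'=(\Delta')^2+\tfrac32\Delta^2-\big(f\Delta+\tfrac12x\Delta^2\big)'.$$

By (10), $f\Delta+\frac12x\Delta^2$ tends to 0 at $\pm\infty$, so integrating gives (4). ∎

**Proof of Theorem 3.1.** Apply Lemma 2.1 to the function $f$ of Lemma 2.2, whose derivative is $\Delta$. Then (4) and (3) give

$$\int(F-\Phi)^2\le\mathbb E[\Delta(W^*)-\Delta(W)]\le\mathbb E\big[\min(|\widetilde Y|+|Y_1|,1)\big]\le\beta_n+r^{-1/2}.$$

Now fix $x$ and let $a=|F(x)-\Phi(x)|$. Since $F$ is nondecreasing and $\Phi$ is 1-Lipschitz, we have $|F(y)-\Phi(y)|\ge a-|y-x|$ on $[x,x+a]$ if $F(x)\ge\Phi(x)$, and on $[x-a,x]$ otherwise. Thus $\int(F-\Phi)^2\ge a^3/3$, which proves (5). The CLT (6) follows from (5), (2) and Assumption 1. ∎

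**Proof of Theorem 3.2.** By (3) and Markov's inequality,

$$L_n(t)\le t^{-d}\,\mathbb E|\widetilde Y|^d=t^{-d}\,r\,\mathbb E|Y_1|^{2+d}.$$

The right side is $t^{-d}$ times the ratio in (7). So (1) holds, and Theorem 3.1 applies. ∎

**Proof of Proposition 3.3.** Let $T=W-Y_1$. Lemma 2.1 with $f=\sin$ gives

$$\mathbb E[W\sin W]=\mathbb E[\cos T]\,\mathbb E[\cos(\theta\widetilde Y)]-\mathbb E[\sin T]\,\mathbb E[\sin(\theta\widetilde Y)].$$

Since $\mathbb E[W^2]=1$, the variables $W\sin W$ are uniformly integrable. By (6), the left side therefore tends to $\mathbb E[Z\sin Z]=\mathbb E[\cos Z]=e^{-1/2}$. Also $T\Rightarrow Z$, because $\mathbb E[Y_1^2]=1/r\to0$. Thus $\mathbb E[\cos T]\to e^{-1/2}$ and $\mathbb E[\sin T]\to0$. It follows that

$$\mathbb E\big[1-(\sin\widetilde Y)/\widetilde Y\big]=1-\mathbb E[\cos(\theta\widetilde Y)]\to0.$$

The function $1-(\sin y)/y$ is nonnegative and has a positive infimum on $\{|y|>t\}$ for each $t>0$. Hence $L_n(t)\to0$ by (3). ∎

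**Proof of Theorem 4.1.** On $[0,\infty)$, the function $g(q)=\min(q-1,1)$ is nondecreasing and 1-Lipschitz, with values in $[-1,1]$. Since $Q^*\le Q+\widetilde Y^2$, Lemma 2.1 gives

$$\mathbb E\big[\min\{(Q-1)^2,|Q-1|\}\big]=\mathbb E[(Q-1)g(Q)]=\mathbb E[g(Q^*)-g(Q)]\le\mathbb E[\min(\widetilde Y^2,2)]\le2\beta_n.$$

So $Q\Rightarrow1$ by (2). As $\mathbb E[W^2]=1$ and $r\to\infty$,

$$\frac{\widehat\sigma_n^2}{\sigma_{m_n}^2}=\frac{rQ-W^2}{r-1}\Rightarrow1,$$

which is (8). Theorem 3.1 gives (6). Finally, (6), (8) and Slutsky's theorem yield

$$\mathbb P(\mu\in I_{n,\gamma})=\mathbb P\big(|W|-z_\gamma\widehat\sigma_n/\sigma_{m_n}\le0\big)\to\mathbb P(|Z|\le z_\gamma)=\gamma.\qquad\blacksquare$$

**Proof of Corollary 1.** By Theorems 3.1, 3.2 and 4.1, it is enough to verify (1) or (7).

(a) The ratio in (7) is $O(r_n^{-d/2})$.

(b) The Koksma–Hlawka inequality gives $|Y_1|\le wV_{\rm HK}(h)(\ln m_n)^s/(m_n\sigma_{m_n}\sqrt{r_n})$. This bound tends to 0, so for each $t>0$ we have $L_n(t)=0$ for large $n$.

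(c) Each point is uniform, so Minkowski's inequality gives $\|X_{n,1}-\mu\|_p\le\|h-\mu\|_p$. If $p=\infty$, then $\|Y_1\|_\infty\to0$, and we conclude as in (b). If $p<\infty$, the ratio in (7) with $d=p-2$ is at most $\|h-\mu\|_p^p\,(r_n^{1-2/p}\sigma_{m_n}^2)^{-p/2}$, which tends to 0.

(d) The distribution of $X_{n,1}$ does not depend on $n$, so (1) follows by dominated convergence. ∎

**Remark (non-identical summands).** Let $Y_1,\dots,Y_r$ be independent and centered, with variances $v_j$ summing to 1. Draw a pair $(J,\widetilde Y)$, independently of these variables and of $\theta$, with

$$\mathbb P(J=j,\ \widetilde Y\in\mathrm dy)=y^2\,\mathbb P(Y_j\in\mathrm dy),$$

and set $W^*=W-Y_J+\theta\widetilde Y$. Summing over $j$, instead of using symmetry, again gives $\mathbb E[Wf(W)]=\mathbb E[f'(W^*)]$. The general Lindeberg condition says that $\widetilde Y\Rightarrow0$. It also forces $Y_J\Rightarrow0$, because for every $t>0$,

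$$\mathbb E[Y_J^2]=\sum_jv_j^2\le\max_jv_j\le t^2+\mathbb P(|\widetilde Y|>t).$$

The proof of Theorem 3.1, with $Y_J$ in place of $Y_1$, then gives $W\Rightarrow Z$.
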